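# Strong Convergence of Shrinking Projections with Entropy-Type Divergences: Equilibrium and Fixed Point Problems without Reflexivity

Claude

*Autonomous unpublished manuscript*

**Abstract** Rao and Huang used shrinking projections, in a uniformly smooth and uniformly convex space, to find a fixed point of a closed hemi-relatively nonexpansive mapping that also solves a monotone generalized equilibrium problem. We extend their theorem to Banach spaces that need not be reflexive. The Lyapunov functional is replaced by a lower semicontinuous, possibly infinite divergence with a compensation identity, weakly compact sublevel sets and a Pinsker-type property. Classical and quantum relative entropy are examples. We assume that some common solution has finite divergence from the initial point. On the set of all probability densities, with the usual kind of parameter bounds, the original scheme converges in $L^1$ in two cases: the problem is paramonotone, or the bifunction is continuous in its second variable and that solution is positive. It can fail otherwise. A modified scheme converges for every divergence in the class, with no interior-point condition, provided the equilibrium inequality can be tested on points of finite divergence.

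**Keywords** shrinking projection method; generalized equilibrium problem; hemi-relatively nonexpansive mapping; relative entropy; nonreflexive Banach space.

**MR(2020) Subject Classification** 47H09; 47J25; 94A17

## 1. Introduction

Suppose that $E$ is a real Banach space, $C\subset E$ is nonempty, closed and convex, and $S:C\to C$ has fixed point set $F(S)$. Given $f:C\times C\to\mathbb R$ and $A:C\to E^*$, the generalized equilibrium problem asks for $z\in C$ with

$$g(z,y):=f(z,y)+\langle Az,y-z\rangle\ge 0,\quad\forall\,y\in C. \tag{1.1}$$

We write $EP$ for its solution set and seek a point of $\Gamma=F(S)\cap EP$.

The shrinking projection method is due to Takahashi-Takeuchi-Kubota [2]. Takahashi-Zembayashi [3] applied it to (1.1) with $A=0$. Rao-Huang [1] allowed an inverse-strongly monotone $A$ and a closed hemi-relatively nonexpansive $S$, in a uniformly smooth and uniformly convex space. Kimura-Takahashi [4] and Liu-Chang-Zuo [5] worked in strictly convex reflexive spaces with the Kadec-Klee property and a Fréchet differentiable norm. Related methods with Bregman distances appear in Bauschke-Combettes [6], Reich-Sabach [7] and, recently, Uba [8]. All of these results need a reflexive space and a solution in the interior of the domain of the function that generates the distance.

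These requirements exclude relative entropy on $L^1$, although every Markov operator is hemi-relatively nonexpansive for it. Three difficulties arise in that setting. The sets produced by the method need not be closed. The divergence is not continuous in its second variable. The iterates may also be trapped on a face of the set of densities.

Theorem 3.1 below contains the theorem of [1] and gives conditions under which the same scheme converges on the probability densities in $L^1$. Example 3.2 shows that these conditions cannot simply be omitted. Theorem 3.3 modifies the scheme and covers every divergence satisfying (D1)–(D4) of Section 2, under a condition (H) on test points. Both theorems assume a common solution at finite divergence from the initial point. To our knowledge, shrinking projection theorems have not previously been proved for relative entropy on infinite-dimensional $L^1$ spaces or von Neumann algebra preduals.

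Several tools are borrowed. Projection onto nonclosed sets by means of the compensation identity comes from Topsøe [9] and Csiszár [10], and the exponential formula (3.4) is of the type found in [10]. Paramonotonicity is a familiar hypothesis for Bregman proximal methods [11]. The restarts in Theorem 3.3 are related to the device of keeping weights away from zero in [12].

## 2. Preliminaries

Throughout, $A$ is monotone and hemicontinuous, and $f$ satisfies the following conditions for all $u,y,z\in C$:

(A1) $f(u,u)=0$;

(A2) $f(u,y)+f(y,u)\le0$;

(A3) $\limsup_{t\downarrow0}f((1-t)u+tz,y)\le f(u,y)$;

(A4) $f(u,\cdot)$ is convex and lower semicontinuous.

Then $g$ also satisfies (A1)–(A4).

We call $g$ *paramonotone* if $z\in EP$, $p\in C$ and $g(p,z)\ge0$ imply $p\in EP$. This holds when $f(u,y)=G(y)-G(u)$ and $A$ is $\alpha$-inverse-strongly monotone. Indeed, in that case
$$0\le g(p,z)+g(z,p)\le-\alpha\|Ap-Az\|^2 .$$
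Hence $Ap=Az$, $g(z,p)=0$, and $g(p,y)=g(z,y)-g(z,p)\ge0$ for all $y\in C$.

Let $K$ be a closed convex set with $C\subset K\subset E$. A *divergence* is a function $D:K\times K\to[0,\infty]$ with the following properties:

(D1) $D(v,v)=0$, and $D$ is norm lower semicontinuous in each variable.

(D2) For $z_0,z_1,v\in K$, $0<t<1$ and $z_t=(1-t)z_0+tz_1$, the number $\Delta_t=(1-t)D(z_0,z_t)+tD(z_1,z_t)$ is finite, and
$$(1-t)D(z_0,v)+tD(z_1,v)=D(z_t,v)+\Delta_t .$$

(D3) The set $\{z\in K:D(z,v)\le c\}$ is weakly compact for each $v\in K$ and $c<\infty$.

(D4) If $z_n\to z$ and $D(z_n,v_n)\to0$, then $v_n\to z$.

By the compensation identity (D2), $D(\cdot,v)$ is convex, and $D(\cdot,v)-D(\cdot,v')$ is affine on the convex set where both terms are finite. By (D4), $D(z,v)=0$ implies $z=v$. There are two basic examples.

**The Lyapunov functional.** Let $K=E$ be reflexive and strictly convex, with the Kadec-Klee property and a Fréchet differentiable norm. Let $J$ be the duality mapping and put
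$$D(z,v)=\tfrac12\phi(z,v)=\tfrac12\big(\|z\|^2-2\langle Jv,z\rangle+\|v\|^2\big).$$
This function is finite and continuous, and (D1)–(D3) are immediate.

In the situation of (D4), we have $\|v_n\|\to\|z\|$ and $\langle Jv_n,z\rangle\to\|z\|^2$. The case $z=0$ is clear. Otherwise Šmulian's criterion gives $Jv_n\to Jz$, so $\langle Jz,v_n\rangle\to\|z\|^2$. By strict convexity, $z$ is the only weak cluster point of $\{v_n\}$. The Kadec-Klee property then gives $v_n\to z$.

**Relative entropy.** Let $\mu$ be a $\sigma$-finite measure, $K$ the set of probability densities in $E=L^1(\mu)$, and
$$D(z,v)=\int z\log(z/v)\,d\mu . \tag{2.1}$$
The value is $\infty$ unless $z$ vanishes almost everywhere on $\{v=0\}$. Since $z\log(v/z)\le v-z$, we have
$$\int z\,|\log(z/v)|\,d\mu\le D(z,v)+\|z-v\|. \tag{2.2}$$

More generally, let $E$ be the predual of a von Neumann algebra, $K$ its set of normal states, and $D$ Araki's relative entropy. The algebra $L^\infty(\mu)$ gives (2.1), and $B(H)$ gives quantum relative entropy on density operators. We use the following facts from [13, Chapter 5]:

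- $D$ is jointly lower semicontinuous, and $D(v,v)=0$.
- The identity in (D2) holds (Donald's identity), and $D(z,v)\le\log(1/t)$ if $v\ge tz$ with $t>0$.
- $\|z-v\|^2\le2D(z,v)$ (Pinsker's inequality).
- $D$ does not increase under preadjoints of normal unital completely positive maps.

The first three give (D1), (D2) and (D4). The last, applied to the algebra generated by a projection $e$, gives
$$z(e)\log(1/v(e))\le D(z,v)+\log2 .$$
So for projections $e_n\downarrow0$ we have $z(e_n)\to0$ uniformly on each sublevel set of $D(\cdot,v)$. A bounded set with this property is relatively weakly compact [14, Theorem III.5.4]. The sublevel sets are closed and convex, so (D3) follows.

We call $S$ *hemi-relatively nonexpansive* for $D$ if $D(z,Su)\le D(z,u)$ for all $z\in F(S)$ and $u\in C$. We call $S$ *closed* if its graph is norm closed. By the last fact above, Markov operators and quantum channels have both properties for relative entropy.

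**Lemma 2.1** (1) *If $S$ is closed and hemi-relatively nonexpansive, then $F(S)$ is closed and convex.*

(2) *Let $p,y\in C$ and $\gamma\in\mathbb R$. If $g((1-t)p+ty,p)\le t\gamma$ for all $t\in(0,1)$, then $g(p,y)\ge-\gamma$.*

(3) *$EP=\{p\in C:g(y,p)\le0\ \forall y\in C\}$, and this set is closed and convex.*

**Proof** Closedness of $F(S)$ follows from that of $S$. For $z_0,z_1\in F(S)$, (D2) with $v=Sz_t$ gives $D(z_t,Sz_t)+\Delta_t\le\Delta_t$. Thus $Sz_t=z_t$.

Part (2) is Minty's argument, as in [15]. For $w=(1-t)p+ty$,
$$0=g(w,w)\le t\big[(1-t)\gamma+g(w,y)\big].$$
Divide by $t$ and use (A3). Part (3) follows from (2), (A2) and (A4). □

In what follows, terms with weight zero are omitted.

**Lemma 2.2** *Let $Q\subset K$ and $\psi:Q\to\mathbb R$ be convex, let $v,v'\in K$ and $a\in[0,1]$, and put*
$$\Psi=aD(\cdot,v)+(1-a)D(\cdot,v')+\psi .$$
*Suppose that $m=\inf_Q\Psi$ is finite.*

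(1) *At most one point $q$ is the norm limit of a minimizing sequence in $Q$, and such a point satisfies*
$$D(z,q)+m\le\Psi(z),\quad\forall\,z\in Q. \tag{2.3}$$

(2) *If $\psi\ge0$, such a point exists. If also $Q$ is closed and $\psi$ is lower semicontinuous, it is the unique minimizer of $\Psi$ on $Q$.*

**Proof** Let $z_k\to q$ be a minimizing sequence, and let $z\in Q$ have $\Psi(z)<\infty$. By (D2),
$$m\le\Psi((1-t)z_k+tz)\le(1-t)\Psi(z_k)+t\Psi(z)-tD(z,(1-t)z_k+tz).$$
Letting $k\to\infty$ and using (D1), we get $D(z,(1-t)q+tz)\le\Psi(z)-m$. Letting $t\downarrow0$ gives (2.3). If another minimizing sequence converges to $q'$, then (2.3) and (D1) give $D(q',q)=0$, so $q'=q$.

If $\psi\ge0$, the closures of the convex sets $\{z\in Q:\Psi(z)\le m+1/k\}$ are nonempty, nested and, by (D3), weakly compact. Any common point is the norm limit of a minimizing sequence. The last assertion follows from lower semicontinuity. □

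For $\Psi=D(\cdot,x)$ we denote the point $q$ by $\Pi_Qx$. When $Q$ is closed, this is the usual generalized projection. In general $\Pi_Qx$ lies in $\overline Q$, but it may differ from $\Pi_{\overline Q}x$.

This distinction matters. In $L^1(0,1)$ take $x=1$, $v(s)=1/(2\sqrt s)$ and $Q=\{z:D(z,v)\le D(z,x)<\infty\}$. For each $\varepsilon\in(0,1)$, the density $1-\varepsilon+\varepsilon s^{-1}\mathbf 1_{(0,s)}$ lies in $Q$ when $s$ is small. Hence $x\in\overline Q\setminus Q$, and projection onto $\overline Q$ would not move $x$.

**Lemma 2.3** *Let $r>0$ and $v\in K$, and suppose that $D(z,v)<\infty$ for some $z\in EP$. Then there is a unique $u\in C$, denoted by $T_rv$, such that*
$$D(y,u)+D(u,v)\le D(y,v)+r\,g(u,y),\quad\forall\,y\in C. \tag{2.4}$$

**Proof** We use Fan's lemma [16]: closed sets $M(y)$, indexed by points of a Hausdorff topological vector space, have a common point if one of them is compact and $\operatorname{conv}\{y_1,\dots,y_k\}\subset\bigcup_iM(y_i)$ for every finite set of indices.

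Let $C'=\{y\in C:D(y,v)<\infty\}$. For $y\in C'$ put
$$M(y)=\{u\in C:r\,g(y,u)+D(u,v)\le D(y,v)\}.$$
These sets are closed and convex, hence weakly closed. Since $g(z,\cdot)\ge0$, the set $M(z)$ is weakly compact. If $u=\sum t_iy_i$ is a convex combination of points of $C'$, then
$$\sum t_i\big[r\,g(y_i,u)+D(u,v)-D(y_i,v)\big]\le-r\sum t_ig(u,y_i)\le0 .$$
So $u$ lies in some $M(y_i)$. Fan's lemma gives a point $u\in\bigcap_{y\in C'}M(y)\subset C'$.

For $y\in C'$ and $0<t<1$, convexity of $D(\cdot,v)$ now gives
$$r\,g((1-t)u+ty,u)\le t\,[D(y,v)-D(u,v)].$$
By Lemma 2.1(2), $u$ minimizes $D(\cdot,v)+r\,g(u,\cdot)$ on $C$. Lemma 2.2(1) then yields (2.4).

If $u$ and $u'$ both satisfy (2.4), taking $y=z$ shows that both lie in $C'$. Test each inequality at the other point and add. This gives $D(u,u')+D(u',u)\le0$, so $u=u'$. □

For a fixed initial point $x\in C$, we put
$$C_0=\{z\in C:D(z,x)<\infty\}.$$

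**Lemma 2.4** *Let $C_0\supset C_1\supset\cdots$ be convex sets with a common point. Put $x_n=\Pi_{C_n}x$, $d_n=\inf_{C_n}D(\cdot,x)$ and $d=\lim d_n$. Let $w_n\in K$ satisfy $D(z,w_n)\le D(z,x_n)$ for all $z\in C_{n+1}$. Then there is $p\in\bigcap_n\overline{C_n}$ such that*
$$D(p,x)\le d,\qquad D(p,x_n)\le d-d_n,\qquad D(p,w_n)\le d-d_n .$$
*In particular, $x_n\to p$ and $w_n\to p$. Moreover, $D(z,p)\le D(z,x)-d$ for all $z\in\bigcap_nC_n$.*

**Proof** The sequence $\{d_n\}$ is nondecreasing and bounded. The closures of the sets $\{z\in C_m:D(z,x)\le d+1/m\}$ are nonempty, nested and weakly compact. Let $p$ be a common point, and choose $z_m\in C_m$ with $z_m\to p$ and $D(z_m,x)\le d+1/m$. For $m>n$, (2.3) gives
$$D(z_m,w_n)\le D(z_m,x_n)\le d+1/m-d_n .$$
The three estimates follow from (D1), and the convergence follows from (D4). The last assertion follows by letting $n\to\infty$ in $D(z,x_n)\le D(z,x)-d_n$. □

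## 3. The main results

**Theorem 3.1** *Let $E$ be a real Banach space, and let $C$, $K$, $D$, $f$ and $A$ be as in Section 2. Let $S:C\to C$ be closed and hemi-relatively nonexpansive for $D$. Let $x_0=x\in C$, and assume $\Gamma\cap C_0\ne\emptyset$. Define*

$$\begin{cases}
y_n=\arg\min_{y\in K}\{a_nD(y,x_n)+(1-a_n)D(y,Sx_n)\},\\
u_n=T_{r_n}y_n,\\
C_{n+1}=\{z\in C_n:D(z,u_n)\le D(z,x_n)\},\\
x_{n+1}=\Pi_{C_{n+1}}x,
\end{cases}\tag{3.1}$$

*where $a_n\in[0,1]$, $\limsup a_n<1$ and $\inf r_n>0$. Assume one of the following.*

(a) *For each $z\in C$, the function $D(z,\cdot)$ is finite and continuous on $K$.*

(b) *$C=K$ is the set of probability densities in $L^1(\mu)$, $D$ is given by (2.1), every $a_n$ is positive, and either*

- (b1) *$g$ is paramonotone, or*
- (b2) *each $f(u,\cdot)$ is continuous, and $\Gamma\cap C_0$ contains an almost everywhere positive density.*

*Then (3.1) is well defined, $\{x_n\}$ converges in norm to $p=\Pi_\Gamma x$, and $D(p,x_n)\to0$.*

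**Proof** Firstly, we show that the scheme is well defined. Suppose that $C_n$ is convex and contains $\Gamma\cap C_0$. Then $x_n\in C$, and $D(\cdot,x_n)\le D(\cdot,x)<\infty$ on $C_n$ by (2.3).

For $z\in\Gamma\cap C_0$ we have $D(z,Sx_n)\le D(z,x_n)$. So $y_n$ exists by Lemma 2.2. If $m_n\ge0$ denotes the minimum value in its definition, then
$$D(z,y_n)+m_n\le D(z,x_n).$$
Hence $u_n$ exists by Lemma 2.3. Since $g(u_n,z)\le0$, (2.4) gives
$$D(u_n,y_n)+m_n\le\delta_n:=D(z,x_n)-D(z,u_n). \tag{3.2}$$
Thus $z\in C_{n+1}$. The set $C_{n+1}$ is convex by (D2), which completes the induction.

Lemma 2.4 with $w_n=u_n$ now gives $p\in C$ such that
$$D(p,x_n)\to0,\quad D(p,u_n)\to0,\quad x_n\to p,\quad u_n\to p. \tag{3.3}$$
We keep the notation $d_n,d$ of that lemma. Fix $z\in\Gamma\cap C_0$, chosen positive almost everywhere in case (b2). Lemma 2.4 also gives $D(z,p)<\infty$.

Secondly, we claim that $\liminf\delta_n=0$. In case (a) this follows from (3.3) and continuity.

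In case (b), suppose that $\liminf\delta_n>0$. Put $I=\{k:\delta_k>0\}$, so that $c=\inf_{k\in I}\delta_k>0$. For $k\notin I$, (3.2) and $a_k>0$ give $u_k=y_k=x_k$.

For $n\ge1$, let $G_n$ be the convex set of densities $w$ such that $D(w,x_k)$ and $D(w,u_k)$ are finite for all $k<n$. Let $B_n$ be the set on which all these $x_k,u_k$ are positive, and put $\xi_k=\log(x_k/u_k)$ there. Every $w\in G_n$ vanishes almost everywhere off $B_n$, and by (2.2),
$$\int w\xi_k\,d\mu=D(w,u_k)-D(w,x_k).$$
Consequently,
$$C_n=\Big\{w\in G_n:\int w\xi_k\,d\mu\le0\ \text{ for } k\in I,\ k<n\Big\}.$$

The point $z$ satisfies these finitely many affine constraints strictly. By the Lagrange multiplier theorem for convex programs with a strictly feasible point [17, §8.3], there are $\lambda_{n,k}\ge0$, equal to zero unless $k\in I$ and $k<n$, such that
$$D(w,x)+\sum_k\lambda_{n,k}\int w\xi_k\,d\mu\ge d_n,\quad\forall\,w\in G_n .$$
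Define $q_n=x\exp(d_n-\sum_k\lambda_{n,k}\xi_k)$ on $B_n$ and $q_n=0$ elsewhere. The last inequality says that $\int w\log(w/q_n)\,d\mu\ge0$ for all $w\in G_n$.

Let $B$ be the part of $B_n$ on which all ratios $x_k/x$ and $u_k/x$, $k<n$, lie in $[1/M,M]$. For large $M$, the function $w=q_n\mathbf 1_B/\int_Bq_n\,d\mu$ is a density in $G_n$. Testing with it gives $\int_Bq_n\,d\mu\le1$. Letting $M\to\infty$, we get $s:=\int q_n\,d\mu\in(0,1]$.

Now take $w_j\in C_n$ with $w_j\to x_n$ and $D(w_j,x)\to d_n$. Then
$$D(w_j,q_n/s)+\log(1/s)=\int w_j\log(w_j/q_n)\,d\mu\le D(w_j,x)-d_n\to0 .$$
Both terms on the left are nonnegative. Hence $s=1$, and (D1) gives $x_n=q_n$. That is,
$$\log(x_n/x)=d_n-\sum_k\lambda_{n,k}\xi_k\quad\text{on }B_n. \tag{3.4}$$
Integration against $z$ gives
$$D(z,x)-D(z,x_n)=d_n+\sum_k\lambda_{n,k}\delta_k. \tag{3.5}$$

In particular, $\sum_k\lambda_{n,k}\le D(z,x)/c$ for all $n$. Choose a subsequence $\{n_j\}$ along which $\lambda_{n_j,k}\to\lambda_k$ for every $k$. Then $\sum_k\lambda_k<\infty$.

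By Lemma 2.4, $p$ belongs to every $G_n$. By (2.2) and (3.3), both $\log(p/x_k)$ and $\log(p/u_k)$ tend to zero in $L^1(p\,d\mu)$, and hence so does $\xi_k$. The multipliers are bounded in $\ell^1$, so the tails of the sums in (3.4) are small in $L^1(p\,d\mu)$, uniformly in $n$. Passing to the limit along $\{n_j\}$, we obtain
$$\log(p/x)=d-\sum_k\lambda_k\xi_k\quad\text{a.e. on }\{p>0\},$$
where the series converges absolutely almost everywhere on that set.

Since $D(z,p)<\infty$, the density $z$ vanishes almost everywhere off $\{p>0\}$. Also $\int z|\xi_k|\,d\mu\le2D(z,x)+4$ by (2.2). We may therefore integrate term by term against $z$ and get
$$D(z,x)-D(z,p)=d+\sum_k\lambda_k\delta_k. \tag{3.6}$$
Fatou's lemma for the sums in (3.5), together with (3.6) and (D1), yields
$$\limsup_jD(z,x_{n_j})\le D(z,p)\le\liminf_jD(z,u_{n_j}).$$
Thus $\delta_{n_j}\to0$. This contradiction proves the claim.

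Next, we show that $p\in F(S)$. Choose an infinite set $N$ of indices along which $\delta_n\to0$. By (3.2) and $\limsup a_n<1$, both $D(u_n,y_n)$ and $D(y_n,Sx_n)$ tend to zero along $N$. Two applications of (D4) give $y_n\to p$ and $Sx_n\to p$ along $N$. Since $S$ is closed, $Sp=p$. Lemma 2.2 now gives
$$D(p,y_n)\le D(p,x_n)\to0. \tag{3.7}$$

Next, we show that $p\in EP$. Call $y\in C$ *admissible* if $D(y,y_n)$ and $D(y,u_n)$ are finite for all $n$ and
$$\limsup_{n\in N}\,[D(y,y_n)-D(y,u_n)]\le0 .$$
The admissible points form a convex set by (D2), and $p$ is admissible by (3.7). For admissible $y$, (A2) and (2.4) give
$$r_ng(y,u_n)\le D(y,y_n)-D(y,u_n).$$
Since $\inf r_n>0$, (A4) implies $g(y,p)\le0$. Applying this along the segment from $p$ to $y$ and using Lemma 2.1(2), we get
$$g(p,y)\ge0\quad\text{for every admissible }y. \tag{3.8}$$

In case (a), every $y\in C$ is admissible by continuity, so $p\in EP$.

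In case (b1), $z$ is admissible because $D(z,y_n)-D(z,u_n)\le\delta_n$. So $g(p,z)\ge0$, and paramonotonicity gives $p\in EP$.

In case (b2), $D(z,p)<\infty$ forces $p>0$ almost everywhere. Let $y$ be a density with $y\le Mp$ for some $M$. Then $D(y,p)\le\log M$. For $v=y_n$ or $v=u_n$, (2.2), (3.3) and (3.7) give
$$|D(y,v)-D(y,p)|\le M\big(D(p,v)+\|p-v\|\big)\to0 .$$
So $y$ is admissible. Such densities are dense in $K$ by truncation and normalization. Continuity of $g(p,\cdot)$ and (3.8) give $p\in EP$.

Finally, $\Gamma$ is closed and convex by Lemma 2.1. Since $\Gamma\cap C_0\subset C_n$ for all $n$, we have $D(p,x)\le d\le\inf_\Gamma D(\cdot,x)$. As $p\in\Gamma$, it follows that $p=\Pi_\Gamma x$. □

The alternatives (b1) and (b2) cannot both be dropped.

**Example 3.2** Let $C=K$ be the probability simplex in $\mathbb R^3$ with relative entropy. Put
$$A=0,\qquad f(u,y)=u_3y_1-u_1y_3,\qquad Su=(u_1+u_3/2,\ u_2+u_3/2,\ 0),$$
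where subscripts in these formulas denote coordinates. Then $f$ is continuous and satisfies (A1)–(A4), and $S$ is a Markov operator. The set $F(S)$ is the edge with third coordinate zero, and $EP$ is the edge with first coordinate zero. Thus $\Gamma=\{(0,1,0)\}$.

Take $x=(\frac13,\frac13,\frac13)$, any $a_n\in(0,1)$ and any $r_n>0$. Put $q=Sx=(\frac12,\frac12,0)$. On $F(S)$ we have $D(\cdot,x)=D(\cdot,q)+\log\frac32$ and $f(q,\cdot)=0$. Off $F(S)$ we have $D(\cdot,q)=\infty$. So (3.1) gives $y_0=u_0=q$, $C_1=F(S)$, and $x_n=q\notin EP$ for all $n\ge1$.

The next scheme avoids this trap, and still uses one value of $S$ and one resolvent per step. Let $r_n>0$ with $\sum r_n=\infty$. Choose integers $0=n_0<n_1<\cdots$ such that
$$R_k:=\sum_{n_k\le n<n_{k+1}}r_n\to\infty .$$
Let $\{\beta_k\}$ be a sequence of positive integers in which every positive integer occurs infinitely often. For constant $r_n$, one may take $n_k=k^2$ and $\beta_k=1,1,2,1,2,3,\dots$.

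**Theorem 3.3** *Let $E$ be a real Banach space, and let $C$, $K$, $D$, $f$ and $A$ be as in Section 2. Let $S:C\to C$ be closed and hemi-relatively nonexpansive for $D$. Let $x_0=x\in C$. Assume that $\Gamma\cap C_0\neq\emptyset$ and*

$$\inf_{y\in C_0}g(u,y)=\inf_{y\in C}g(u,y),\quad\forall\,u\in C_0. \tag{H}$$

*With $r_n$, $n_k$ and $\beta_k$ as above, define*

$$\begin{cases}
v_n=\arg\min_{y\in K}\{D(y,x)+\beta_k\|y-x_n\|\}&\text{if } n=n_k,\\
v_n=u_{n-1}&\text{for all other } n,\\
u_n=T_{r_n}v_n,\\
C_{n+1}=\{z\in C_n:D(z,Sx_n)\le D(z,x_n),\ g(u_n,z)\le0\},\\
x_{n+1}=\Pi_{C_{n+1}}x.
\end{cases}\tag{3.9}$$

*Then (3.9) is well defined, $\{x_n\}$ converges in norm to $p=\Pi_\Gamma x$, and $D(p,x_n)\to0$.*

**Proof** Firstly, we check by induction that the scheme is well defined. Let $z\in\Gamma\cap C_0$. For $n=n_k$, Lemma 2.2 shows that $v_n$ exists and $D(z,v_n)<\infty$. Whenever $D(z,v_n)<\infty$, Lemma 2.3 gives $u_n$. Since $g(u_n,z)\le0$, we then have $D(z,u_n)\le D(z,v_n)<\infty$. The set $C_{n+1}$ contains $z$, and it is convex by (D2) and (A4).

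Apply Lemma 2.4 with $w_n=Sx_n$. We obtain $p\in C_0\cap\bigcap_n\overline{C_n}$ with $D(p,x_n)\to0$, $x_n\to p$ and $Sx_n\to p$. Hence $p\in F(S)$. Since $p\in\overline{C_{n+1}}$, (A4) gives $g(u_n,p)\le0$. By (2.4),
$$D(p,u_n)\le D(p,v_n),\quad\forall\,n. \tag{3.10}$$

Secondly, we claim that $g(w,p)\le0$ for every $w\in C_0$. Suppose instead that $g(w,p)=2c>0$ for some $w\in C_0$. By (A4), (A2) and (D4), there is $\eta>0$ such that
$$u\in C,\ D(p,u)\le\eta\ \Longrightarrow\ g(u,w)\le-g(w,u)\le-c. \tag{3.11}$$

By (D1), $D(\cdot,x)\ge D(p,x)-\eta/2$ on a ball about $p$ of some radius $\rho>0$. Choose a positive integer $\beta$ with $\beta\rho\ge D(p,x)$. Then
$$D(y,x)+\beta\|y-p\|\ge D(p,x)-\eta/2,\quad\forall\,y\in K .$$

Consider the infinitely many $k$ with $\beta_k=\beta$. The minimum value defining $v_{n_k}$ is nonnegative and is at least $D(p,x)-\eta/2-\beta\|p-x_{n_k}\|$. Therefore (2.3) gives
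$$D(p,v_{n_k})\le\eta/2+2\beta\|p-x_{n_k}\|,\qquad D(w,v_{n_k})\le D(w,x)+\beta\|w-x_{n_k}\|. \tag{3.12}$$

For large such $k$, the first bound is at most $\eta$. By (3.10), $D(p,u_n)\le\eta$ whenever $n_k\le n<n_{k+1}$. For these $n$, (2.4) and (3.11) yield
$$D(w,u_n)\le D(w,v_n)-cr_n .$$
Summing over the block and using (3.12), we obtain
$$cR_k\le D(w,x)+\beta\|w-x_{n_k}\| .$$
The right side is bounded, while $R_k\to\infty$. This contradiction proves the claim.

Finally, $C_0$ is convex and contains $p$. So Lemma 2.1(2) gives $g(p,y)\ge0$ for all $y\in C_0$, and (H) gives $p\in EP$. As before, $D(p,x)\le d\le\inf_\Gamma D(\cdot,x)$, and hence $p=\Pi_\Gamma x$. □

Condition (H) holds if $D(\cdot,x)$ is finite on $C$, or if $g=0$. It also holds if $C_0$ is dense in $C$ and each $f(u,\cdot)$ is continuous. In particular, (3.9) converges to $(0,1,0)$ in Example 3.2. The condition cannot be omitted: if that example is started from $x=q$, then $\Gamma\cap C_0\ne\emptyset$, but (3.9) stays at $q$.

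**Corollary 3.4** *Let $C=K$ be the set of normal states of a von Neumann algebra, $D$ the relative entropy, and $x$ a faithful normal state. Let $f$ satisfy (A1)–(A4) with each $f(u,\cdot)$ continuous, and let $A$ be monotone and hemicontinuous. Let $S$ be closed and hemi-relatively nonexpansive, for instance a quantum channel. If some $z\in\Gamma$ has $D(z,x)<\infty$, then the sequence $\{x_n\}$ of (3.9) converges in norm to the element of $\Gamma$ of least entropy relative to $x$.*

**Proof** It suffices to show that $C_0$ is dense in $C$. In the standard representation, every normal state is a vector state, and $x$ is given by a separating vector $\zeta$. The vectors $b\zeta$, with $b$ in the commutant, are therefore dense. A unit vector $b\zeta$ defines a state dominated by $\|b\|^2x$, and this state belongs to $C_0$. □

**Remark** Let $K=E$ be uniformly smooth and uniformly convex, and take $D=\phi/2$. Then $C_0=C$, condition (a) holds, and $y_n=J^{-1}(a_nJx_n+(1-a_n)JSx_n)$. Since
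$$D(y,v)-D(y,u)-D(u,v)=\langle Ju-Jv,y-u\rangle,$$
inequality (2.4) is the regularized problem used in [1]. An inverse-strongly monotone mapping is monotone and continuous, and $\liminf a_n(1-a_n)>0$ implies $\limsup a_n<1$. So Theorem 3.1(a) contains [1, Theorem 3.1]. For $D=\phi/2$, case (a) is in the line of [4, 5]. The new conclusions are Theorem 3.1(b), Theorem 3.3 and Corollary 3.4. We do not assert that the unmodified scheme (3.1) converges for relative entropy on a general subset $C$, or for general quantum states.
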